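\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tx}{\widetilde x}
\newcommand{\len}{\operatorname{len}}

\title{Escaping Saddle Points by Shifting the Noise:\\ A Short Analysis of Bias-Variance Reduced Local Perturbed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murata and Suzuki showed that Bias-Variance Reduced Local Perturbed SGD (BVR-L-PSGD) reaches a second-order optimal point in nearly as few communication rounds as its unperturbed version needs to reach a first-order one. Their proof follows two coupled runs through a long induction with many cases. In this paper, we give a short, self-contained proof. We compare the algorithm with a copy whose perturbations are all shifted by the same tiny vector. After rescaling, the difference of the two runs is an inexact gradient descent on a convex quadratic, started at a minimizer. Hence the two elementary lemmas that give the first-order guarantee also give the escape from saddle points, and second moments are enough throughout. The resulting theorem is stronger than the original. It allows every minibatch size, does not assume bounded gradients, and holds for a randomly chosen iterate.
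\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed learning, exchanging a model often costs much more than computing a stochastic gradient. Local methods respond by taking many steps on one worker's data between exchanges. For general nonconvex objectives, BVR-L-SGD \cite{ms21} provably benefits from these steps when the Hessians of the local objectives are close to each other. Its guarantee is a small gradient, which does not exclude saddle points.

Murata and Suzuki \cite{ms22} added a small perturbation to every step and called the result BVR-L-PSGD. Their main theorem \cite[Theorem 4.4]{ms22} says that this algorithm visits a second-order optimal point, at only a polylogarithmic extra cost in communication. The proof reflects one perturbation along the direction of most negative curvature and shows that the two resulting runs separate. It bounds the difference of the iterates and the difference of the estimation errors by a joint induction, using martingale concentration. The time of the reflection is chosen in four different ways according to the curvature. Finally, the decreases of the objective over random time intervals are added up, together with the errors that each interval inherits from its past.

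\medskip\noindent
{\bf Question.} The first-order analysis needs only a descent inequality and a variance bound. \emph{Are these two tools also enough for the second-order guarantee?}

\subsection*{Main Contributions}
We show that they are. The proof uses a descent inequality (Lemma \ref{lem:descent}) and a second-moment bound for the estimator (Lemma \ref{lem:error}), each of them twice. Applied to the algorithm, they show that its steps are short on average. Applied to the difference of two runs, they show that a saddle point is followed by a long path with probability at least $1/4$. Therefore few iterates are saddle points.

What makes the second application possible is a change of coupling: we shift all perturbations slightly instead of reflecting one. The proof then needs no exponential concentration inequality, no induction, no case distinction by curvature, and no tracking of the objective value during an escape. It is given in full in Appendix \ref{app} and uses no result of \cite{ms22} or of the other papers cited. Table \ref{tab} compares the two theorems.

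\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & Murata and Suzuki \cite{ms22} & This paper\\
\midrule
Assumptions & \ref{as:het}--\ref{as:hess}, bounded gradients & \ref{as:het}--\ref{as:hess}\\
Minibatch size & $b=\Omega\big(K\vee\frac{1}{\sqrt K\rho\varepsilon}\vee\frac{T}{PK}\big)$ & any $b\ge1$\\
Communication rounds & $\widetilde O\big(T+\frac{\Lambda\Delta}{K\varepsilon^2}\big)$ & $\widetilde O\big(T+\frac{\Lambda\Delta}{K\varepsilon^2}\big)$\\
Second-order optimal point & some iterate & a uniformly random iterate\\
Success probability & $1/2$ & $0.99$\\
\bottomrule
\end{tabular}
\caption{Guarantees for BVR-L-PSGD with $P$ workers, $K$ steps per round and $T$ rounds per epoch. Here $\Delta$ is the initial objective gap and $\Lambda$ is defined in \eqref{eq:Lambda}.}
\label{tab}
\end{table}

\subsection*{Related Work}
{\bf Local methods.} The estimator studied here is that of \cite{ms21}. It builds on SARAH \cite{sarah}, and its analysis uses the Hessian heterogeneity condition that appears in \cite{scaffold}. Bounding the error of a recursive estimator by the squared step lengths is standard \cite{sarah,spider,ms21}, as is cancelling this bound against the descent inequality (see \cite{ssrgd}). Lemma \ref{lem:error} is a version of that bound for two sequences. High-probability bounds on the difference of two estimation errors appear in \cite{svrg,ssrgd,ms22}.

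\medskip\noindent
{\bf Second-order guarantee.} Ge et al.\ \cite{ge15} proved that noisy SGD escapes saddle points in polynomial time. We take two ideas from Jin et al.\ \cite{jin17,jin21}: comparing two runs that differ along the least eigenvector of the Hessian, and the principle that a run which makes little progress cannot move far. Their scheme was adapted to variance reduction in \cite{svrg,ssrgd} and to local methods in \cite{ms22}, the work closest to ours. Oko et al.\ \cite{oko} later treated a different algorithm that allows client sampling. They also use coupled sequences and concentration inequalities, and they need a lower bound on the number of sampled clients.

\medskip\noindent
{\bf Shifts and exponential weights.} Spreading a shift over many noise variables and paying for it by a change of measure is a known device in stochastic analysis \cite{atw} and in differential privacy \cite{fmtt}. Measuring a trajectory with exponential weights is the basis of the classical Lyapunov--Perron method, which Qiu et al.\ \cite{qiu} recently used for almost sure, asymptotic avoidance of saddle points. We are not aware of earlier work that combines these devices to reduce the escape to the descent inequality.

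\section{Problem Definition and Assumptions}\label{sec:setting}
{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\vee$ and $\wedge$ for maximum and minimum, and $\lambda_{\min}$ for the least eigenvalue. A function is $L$-gradient Lipschitz if its gradient is $L$-Lipschitz, and $\rho$-Hessian Lipschitz if its Hessian is $\rho$-Lipschitz. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in the parameters, including the dimension $d$.

\begin{definition}[Second-order optimality]
Let $f$ be $\rho$-Hessian Lipschitz, let $\varepsilon>0$, and put $\gamma:=\sqrt{\rho\varepsilon}$. A point $x$ is \emph{$\varepsilon$-second-order optimal} if $\|\nabla f(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$.
\end{definition}

\subsection{Problem Settings}
The setting is that of \cite{ms22}. Each worker $p\in\{1,\dots,P\}$ holds a distribution $D_p$ supported on $n/P$ data points. The objective is
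\[
f(x):=\frac1P\sum_{p=1}^Pf_p(x),\qquad f_p(x):=\E_{z\sim D_p}[\ell(x,z)],\qquad x\in\R^d.
\]
The cost of an algorithm is its number of communication rounds. The \emph{local computation budget} $\mathcal B$ is the average number of single stochastic gradients that a worker may compute per round.

\subsection{Theoretical Assumptions}
We use the first four of the five assumptions of \cite{ms22}, with $L,\rho>0$ and $\zeta\ge0$.

\begin{assumption}[Hessian heterogeneity]\label{as:het}
$\|\nabla^2f_p(x)-\nabla^2f_{p'}(x)\|\le\zeta$ for all $p$, $p'$ and $x$.
\end{assumption}
\begin{assumption}[Gradient Lipschitzness]\label{as:grad}
The loss $\ell(\cdot,z)$ of every data point $z$ is $L$-gradient Lipschitz.
\end{assumption}
\begin{assumption}[Existence of global optimum]\label{as:min}
The minimum of $f$ is attained at some point $x_*$.
\end{assumption}
\begin{assumption}[Hessian Lipschitzness]\label{as:hess}
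The loss $\ell(\cdot,z)$ of every data point $z$ is $\rho$-Hessian Lipschitz.
\end{assumption}

The initial point is $\tx_0$, and $\Delta:=f(\tx_0)-f(x_*)$.

\section{Main Ideas and the Algorithm}\label{sec:ideas}
\subsection{Review of BVR-L-PSGD \cite{ms22}}
We number the steps by a single index $i=0,1,\dots$. A \emph{round} consists of $K$ steps and an \emph{epoch} consists of $T$ rounds. The algorithm runs for $S$ epochs, that is, for $N:=KTS$ steps, and communicates $\Theta(TS)$ times. Each round has one active worker. These workers are drawn at random in \cite{ms22}; we condition on them, so they may be any fixed sequence.

At step $i$, fresh independent samples are drawn, and $\ell_i$ denotes the average of their losses. If $K\mid i$, every worker draws $Kb$ samples. Otherwise the active worker draws a prescribed number $b_i\ge b$ of samples. (In \cite{ms22}, $b_i$ is periodically raised from $b$ to $\lceil\sqrt K\rceil b$. We allow this but do not need it.) The BVR estimator along a sequence $y=(y_i)_{i\ge0}$ is
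\begin{equation}\label{eq:v}
v_i(y):=\begin{cases}
\nabla f(y_i)& (KT\mid i),\\
v_{i-K}(y)+\nabla\ell_i(y_i)-\nabla\ell_i(y_{i-K})& (K\mid i,\ KT\nmid i),\\
v_{i-1}(y)+\nabla\ell_i(y_i)-\nabla\ell_i(y_{i-1})& (K\nmid i),
\end{cases}
\end{equation}
and its error is $e_i(y):=v_i(y)-\nabla f(y_i)$. Let $\xi_{-1},\xi_0,\dots$ be uniform on the ball of radius $r$ about the origin, independent of each other and of the samples. BVR-L-PSGD \cite[Algorithm 1]{ms22} is the recursion
\begin{equation}\label{eq:alg}
x_i=\tx_i+\eta\xi_{i-1},\qquad \tx_{i+1}=x_i-\eta v_i(x).
\end{equation}
In the analysis we let it continue past step $N$.

Let $\F_i$ be generated by the samples and perturbations with index less than $i$. Thus $\tx_i$ and $x_i$ are $\F_i$-measurable, while $\ell_i$ and $\xi_i$ are independent of $\F_i$. The data are finite and the perturbations are bounded, so each iterate is a bounded random variable.

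\subsection{Shifting the Perturbations}
To see the idea, suppose that $f$ is quadratic with Hessian $H$ and that the gradients are exact. Let $u_0$ be an eigenvector for the least eigenvalue $-\lambda<0$. Run a second copy $x'$ from the same point, with every $\xi_i$ replaced by $\xi_i+\lambda u_0$. Then
\[
x_i'-x_i=\big((1+\eta\lambda)^i-1\big)u_0 .
\]
If $u_0$ is polynomially small, the two runs have almost the same law. Nevertheless they are far apart after $\widetilde O(1/(\eta\lambda))$ steps, so the original run must move far with constant probability.

A reflection also gives exponential growth, but the difference then starts with a jump. A recursive estimator remembers the error caused by a jump until it is refreshed, which is why \cite{ms22} has to time the reflection so carefully. With a constant shift there is no jump, and the rescaled difference
\[
u_i=(1+\eta\lambda)^{-i}(x_i'-x_i+u_0)
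\]
is constant from the start. For general $f$ and inexact gradients, $u_i$ is an inexact gradient descent on a multiple of the convex quadratic $\langle u,(H+\lambda I)u\rangle$. It starts at the minimizer $u_0$, so the descent inequality shows that it hardly moves.

\subsection{Concrete Parameters}
Let $b,K,T$ be arbitrary positive integers and set
\begin{equation}\label{eq:Lambda}
\Lambda:=L+K\zeta+L\sqrt{K/b}+L\sqrt{KT/(Pb)}.
\end{equation}
Let $\iota$ be the least positive integer such that
\begin{equation}\label{eq:iota}
2^\iota\ge10^7\iota^3(1+d\Lambda/\gamma).
\end{equation}
Then $\iota=\Theta(\log(2+d\Lambda/\gamma))$, and this is the only logarithmic factor in our bounds. We choose
\begin{equation}\label{eq:par}
\kappa:=\frac1{400\iota},\qquad \eta:=\frac\kappa\Lambda,\qquad r:=\kappa^2\varepsilon,\qquad S:=1+\Big\lfloor\frac{\Delta}{\eta KTr^2}\Big\rfloor .
\end{equation}
In particular $\eta L\le\kappa\le1/400$ and $\Delta\le N\eta r^2$. The constants are not optimized.

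\section{Convergence Analysis}\label{sec:analysis}
Throughout this section, Assumptions \ref{as:het}--\ref{as:hess} hold and the parameters are given by \eqref{eq:par}. The proofs are in Appendix \ref{app}.

\subsection{Finding First-Order Stationary Points}
On average, a step of the algorithm is not much longer than a perturbation.

\begin{proposition}[Short Steps]\label{prop:short}
For every integer $M\ge N$,
\[
\sum_{i=1}^M\E\|x_i-x_{i-1}\|^2\le10M\eta^2r^2 .
\]
\end{proposition}

\begin{corollary}\label{cor:grad}
$\frac1N\sum_{i=0}^{N-1}\E\|\nabla f(\tx_i)\|^2\le45r^2$.
\end{corollary}

\subsection{Escaping Saddle Points}
Define an escape length and an escape time by
\[
R:=\frac{\kappa\gamma}{\rho}=\frac{r}{\kappa\gamma},\qquad J:=\Big\lfloor\frac{\iota}{\eta\gamma}\Big\rfloor .
\]
They satisfy $J\eta r\le\iota\kappa R=R/400$. So covering length $R$ in $J$ steps requires steps much longer than those of Proposition \ref{prop:short}. Negative curvature forces such steps.

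\begin{proposition}[Long Paths from Saddle Points]\label{prop:escape}
For every $m\ge0$, on the event $\lambda_{\min}(\nabla^2f(\tx_m))<-\gamma$,
\[
\Prob\Big(\sum_{i=m+1}^{m+J}\|x_i-x_{i-1}\|>R\ \Big|\ \F_m\Big)\ge\frac14 .
\]
\end{proposition}

\subsection{Finding Second-Order Stationary Points}
Averaging Proposition \ref{prop:escape} over $m$ and comparing with Proposition \ref{prop:short} gives the main result.

\begin{theorem}[Final Theorem]\label{thm:main}
Let Assumptions \ref{as:het}--\ref{as:hess} hold, and let $\varepsilon>0$ and $b,K,T\ge1$ be arbitrary. Run BVR-L-PSGD with the parameters \eqref{eq:par}, which satisfy
\[
\eta=\widetilde\Theta\Big(\frac1L\wedge\frac1{K\zeta}\wedge\frac{\sqrt{b/K}}{L}\wedge\frac{\sqrt{Pb}}{\sqrt{KT}L}\Big),\qquad
r=\widetilde\Theta(\varepsilon),\qquad
S=\widetilde\Theta\Big(1+\frac{\Delta}{\eta KT\varepsilon^2}\Big).
\]
Let $\widehat m$ be uniform on $\{0,\dots,KTS-1\}$ and independent of the run. Then $\tx_{\widehat m}$ is $\varepsilon$-second-order optimal with probability at least $0.99$. In particular, with at least this probability, some $\tx_i$ with $0\le i\le KTS$ is $\varepsilon$-second-order optimal.
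\end{theorem}

\begin{remark}[Logarithmic factors]
The statement of \cite[Theorem 4.4]{ms22} writes $\Theta$ for $S$. Its proof takes $S$ of order $\widetilde\Theta$, with logarithms that involve $d$, as we do. This is the only possible reading. Take $P=K=T=1$, $\ell(x,z)=\cos x^{(1)}$, $L=\rho=1$, $\varepsilon=1/4$ and $\tx_0=0$, where $x^{(1)}$ is the first coordinate. Every $\varepsilon$-second-order optimal point has $|x^{(1)}|>1$. On the other hand, $|\tx_{i+1}^{(1)}|\le(1+\eta)(|\tx_i^{(1)}|+\eta|\xi_{i-1}^{(1)}|)$ and $\E|\xi_i^{(1)}|\le r/\sqrt d$. By Markov's inequality, the success probability is at most $\eta S(1+\eta)^Sr/\sqrt d$. This tends to zero as $d\to\infty$ if $S=O(1+1/\eta)$ and $\eta,r=\widetilde O(1)$.
\end{remark}

\begin{remark}[Communication complexity]
The number of rounds is $TS=O(T+\iota^5\Lambda\Delta/(K\varepsilon^2))$. Given a budget $\mathcal B\ge1$, take $K=b=\lceil\sqrt{\mathcal B}\rceil$ and $T=\lceil n/(\mathcal BP)\rceil$. Each worker then computes $O(Kb+n/(PT))=O(\mathcal B)$ gradients per round on average, and the number of rounds is
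\[
\widetilde O\Big(1+\frac n{\mathcal BP}+\Big(\frac L{\sqrt{\mathcal B}}+\frac{\sqrt nL}{\mathcal BP}+\zeta\Big)\frac\Delta{\varepsilon^2}\Big).
\]
This is the rate of \cite{ms22}. With these parameters, the minibatch condition there requires $\mathcal B=\Omega((\rho\varepsilon)^{-4/3}\vee\sqrt n/P)$, whereas Theorem \ref{thm:main} covers every budget.
\end{remark}

\section{Conclusion}
The second-order guarantee of BVR-L-PSGD follows from the same two lemmas as its first-order guarantee, once the two runs are coupled by a constant shift of the perturbations. The argument also shows that the bounded gradient assumption, the lower bounds on the minibatch size and the periodically enlarged local minibatches of \cite{ms22} can all be dropped.

\appendix
\section{Convergence Analysis}\label{app}

\subsection{Miscellaneous Results}

\begin{lemma}[Descent inequality]\label{lem:descent}
Let $F$ be $1$-gradient Lipschitz and bounded below, and let $y_{i+1}=y_i-\nabla F(y_i)+g_i$. Then for every $M$,
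\[
\sum_{i=1}^M\|y_i-y_{i-1}\|^2\le4\big(F(y_0)-\inf F\big)+4\sum_{i=0}^{M-1}\|g_i\|^2 .
\]
\end{lemma}
\begin{proof}
With $s:=y_{i+1}-y_i$, we have $F(y_{i+1})-F(y_i)\le\langle g_i-s,s\rangle+\frac12\|s\|^2\le\|g_i\|^2-\frac14\|s\|^2$. Sum over $i$.
\end{proof}

\begin{lemma}[Estimation error along two sequences]\label{lem:error}
Let $y,y'$ be $(\F_i)$-adapted sequences of bounded random vectors with $y_i=y_i'$ for $i\le m$. Put
\[
w_i:=y_i'-y_i,\qquad B_i:=\sum_{j=m+1}^i\|y_j-y_{j-1}\|\,\|w_{j-1}\| .
\]
Then, with expectations conditional on $\F_m$, for all $a\ge1$ and all integers $M\ge0$,
\[
\sum_{i=m}^{m+M}\frac{\E\|e_i(y')-e_i(y)\|^2}{a^{2(i-m)}}
\le\sum_{i=m+1}^{m+M}\frac{4\Lambda^2\,\E\|w_i-w_{i-1}\|^2+20\rho^2\,\E B_i^2}{a^{2(i-m)}} .
\]
\end{lemma}
\begin{proof}
Let $\alpha_j:=\|w_j-w_{j-1}\|$ and $\beta_j:=\|y_j-y_{j-1}\|\|w_{j-1}\|$. For a function $h$, let
\begin{align*}
\delta_jh&:=\big(\nabla h(y_j')-\nabla h(y_j)\big)-\big(\nabla h(y_{j-1}')-\nabla h(y_{j-1})\big)\\
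&\phantom{:}=\nabla h(y_j+w_j)-\nabla h(y_j+w_{j-1})
+\int_0^1\big(\nabla^2h(y_j+tw_{j-1})-\nabla^2h(y_{j-1}+tw_{j-1})\big)w_{j-1}\,dt .
\end{align*}
All three quantities vanish for $j\le m$. The function $f_p-f$ is $\zeta$-gradient Lipschitz and $2\rho$-Hessian Lipschitz. So the second line gives, for all $z$ and $p$,
\begin{equation}\label{eq:delta}
\|\delta_j\ell(\cdot,z)\|\le L\alpha_j+\rho\beta_j,\qquad\|\delta_j(f_p-f)\|\le\zeta\alpha_j+2\rho\beta_j .
\end{equation}

Fix $i\ge m$. Let $i_0\le i_1\le i$ be the first steps of its epoch and of its round, let $p$ be the active worker, and let $k$ range over the multiples of $K$ in $(i_0,i_1]$. Unrolling \eqref{eq:v} gives
\[
e_i(y')-e_i(y)=\underbrace{\sum_k\sum_{j=k-K+1}^k\delta_j(\ell_k-f)+\sum_{j=i_1+1}^i\delta_j(\ell_j-f_p)}_{X}
+\underbrace{\sum_{j=i_1+1}^i\delta_j(f_p-f)}_{Y}.
\]
Given $\F_k$, the $k$-th term of the first sum is an average of $PKb$ independent vectors, each centered by its own worker's mean. Given $\F_j$, the $j$-th term of the second sum is an average of at least $b$ independent centered vectors. These terms are martingale differences belonging to distinct steps, so they are orthogonal. Bounding variances by second moments and using \eqref{eq:delta}, we get
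\begin{align*}
\E\|X\|^2&\le\frac1{PKb}\sum_k\E\Big(\sum_{j=k-K+1}^k(L\alpha_j+\rho\beta_j)\Big)^2+\frac1b\sum_{j=i_1+1}^i\E(L\alpha_j+\rho\beta_j)^2\\
&\le\frac{2L^2}{Pb}\sum_{j=i_0+1}^{i_1}\E\alpha_j^2+\frac{2L^2}b\sum_{j=i_1+1}^i\E\alpha_j^2+2\rho^2\E B_i^2 .
\end{align*}
For the last term we used that each $\beta_j\ge0$ occurs at most once. Also by \eqref{eq:delta}, $\|Y\|^2\le2K\zeta^2\sum_{j=i_1+1}^i\alpha_j^2+8\rho^2B_i^2$. Hence
\[
\E\|e_i(y')-e_i(y)\|^2\le\frac{4L^2}{Pb}\sum_{j=i_0+1}^{i_1}\E\alpha_j^2+4\Big(\frac{L^2}b+K\zeta^2\Big)\sum_{j=i_1+1}^i\E\alpha_j^2+20\rho^2\E B_i^2 .
\]
Divide by $a^{2(i-m)}$ and sum over $i$. A given $j$ occurs in the first sum for at most $KT$ values of $i$ and in the second for at most $K$ values, always with $i\ge j$. The claim follows because $KTL^2/(Pb)+KL^2/b+K^2\zeta^2\le\Lambda^2$.
\end{proof}

\subsection{Finding First-Order Stationary Points}
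\subsection*{Proof of Proposition \ref{prop:short}}
Let $V_M:=\sum_{i=1}^M\E\|x_i-x_{i-1}\|^2$. Along the constant sequence $y_i:=x_0$ we have $e_i(y)=0$ and $B_i=0$. So Lemma \ref{lem:error} with $y'=x$, $m=0$ and $a=1$ gives
\begin{equation}\label{eq:err}
\sum_{i=0}^M\E\|e_i(x)\|^2\le4\Lambda^2V_M .
\end{equation}
Apply Lemma \ref{lem:descent} to $x$ with $F=\eta f$ and $g_i=\eta(\xi_i-e_i(x))$. The perturbations are centered and $\xi_i$ is independent of $e_i(x)$. Therefore $\E f(x_0)\le f(\tx_0)+L\eta^2r^2/2$ and $\E\|g_i\|^2\le\eta^2(r^2+\E\|e_i(x)\|^2)$. Since $\Delta\le M\eta r^2$, we obtain
\[
V_M\le4\eta\Delta+2L\eta^3r^2+4M\eta^2r^2+16\kappa^2V_M\le9M\eta^2r^2+\tfrac1{10}V_M .
\]
Rearranging gives the claim. \qed

\subsection*{Proof of Corollary \ref{cor:grad}}
By \eqref{eq:alg}, $\nabla f(x_i)=\xi_i-e_i(x)-(x_{i+1}-x_i)/\eta$ and $\|\nabla f(\tx_i)-\nabla f(x_i)\|\le L\eta r\le r$. Thus
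\[
\|\nabla f(\tx_i)\|\le2r+\|e_i(x)\|+\|x_{i+1}-x_i\|/\eta .
\]
Now \eqref{eq:err} and Proposition \ref{prop:short} give $\sum_{i<N}\E\|\nabla f(\tx_i)\|^2\le3(4+40\kappa^2+10)Nr^2\le45Nr^2$. \qed

\subsection{Escaping Saddle Points}
\subsection*{Proof of Proposition \ref{prop:escape}}
We condition on $\F_m$ and renumber the steps so that step $m$ is called step $0$. It need not be the start of a round. Let $H:=\nabla^2f(\tx_0)$ and $\lambda:=-\lambda_{\min}(H)\in(\gamma,L]$, and set
\[
a:=1+\eta\lambda,\qquad M:=\Big\lfloor\frac\iota{\eta\lambda}\Big\rfloor,\qquad\theta:=6Ra^{-M}.
\]
Then $1\le M\le J$. Since $1+t\ge2^t$ on $[0,1]$, we have $a^M\ge2^{\iota-1}$, and so $\theta\le12R\,2^{-\iota}<R$.

Choose $u_0$ with $Hu_0=-\lambda u_0$ and $\|u_0\|=\theta$. Using the same samples and perturbations as $x$, define
\[
x_i':=x_i\quad(i\le0),\qquad x_{i+1}':=x_i'-\eta v_i(x')+\eta(\xi_i+\lambda u_0)\quad(i\ge0).
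\]
Write $\len_i(x):=\sum_{j=1}^i\|x_j-x_{j-1}\|$. It suffices to show $\Prob(\len_M(x)>R)\ge1/4$.

\paragraph{Comparing the laws.}
A ball of radius $r$ shifted by a distance $\sigma<r$ contains the ball of radius $r-\sigma$ about its old center. So the shift changes the uniform distribution by at most $1-(1-\sigma/r)^d\le d\sigma/r$ in total variation, and the bound $d\sigma/r$ is trivial for $\sigma\ge r$. Up to step $M$, the runs $x$ and $x'$ are the same function of the samples and of $M$ independent perturbations, which are shifted by $\lambda u_0$ in the case of $x'$. By \eqref{eq:iota},
\begin{equation}\label{eq:tv}
\Prob(\len_M(x')>R)-\Prob(\len_M(x)>R)\le\frac{Md\lambda\theta}r\le\frac{12\,\iota\,d\Lambda}{2^\iota\kappa^2\gamma}\le\frac14 .
\end{equation}

\paragraph{Rescaling the difference.}
Let
\[
w_i:=x_i'-x_i,\qquad u_i:=a^{-i}(w_i+u_0),\qquad q_i:=v_i(x')-v_i(x)-Hw_i .
\]
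Since $Hu_0=-\lambda u_0$, we have $w_{i+1}+u_0=(I-\eta H)(w_i+u_0)-\eta q_i$. Dividing by $a^{i+1}$ gives
\[
u_{i+1}=u_i-\nabla F(u_i)-\eta a^{-i-1}q_i,\qquad F(u):=\frac\eta{2a}\langle u,(H+\lambda I)u\rangle .
\]
Here $F\ge0=F(u_0)$, and $F$ is $1$-gradient Lipschitz because $2\eta L\le1$. Define the stopping time
\[
\tau:=\min\{i\ge1:\ i=M\ \text{ or }\ \len_i(x)>R\ \text{ or }\ \|u_i-u_0\|>\theta/2\}.
\]
Applying Lemma \ref{lem:descent} to each sample path yields
\begin{equation}\label{eq:U}
U:=\E\sum_{i=1}^\tau\|u_i-u_{i-1}\|^2\le4\eta^2\,\E\sum_{i=0}^{\tau-1}a^{-2i}\|q_i\|^2 .
\end{equation}

\paragraph{Bounding $U$.}
We split $q_i$ into a linearization error and an estimation error:
\[
q_i=\big(\nabla f(x_i')-\nabla f(x_i)-Hw_i\big)+\big(e_i(x')-e_i(x)\big).
\]
Note that $w_i=a^i(u_i-u_0)+(a^i-1)u_0$ and $\eta r=\eta\kappa\gamma R\le R$. So for $0\le i<\tau$,
\begin{equation}\label{eq:before}
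\|u_i\|\le2\theta,\qquad\|w_i\|\le2\theta a^i\le12R,\qquad\|x_i-\tx_0\|\le R+\eta r\le2R .
\end{equation}
Since $\rho R=\kappa\gamma\le\kappa\lambda$, the linearization error for these $i$ satisfies
\begin{equation}\label{eq:lin}
\|\nabla f(x_i')-\nabla f(x_i)-Hw_i\|\le\rho\big(\|x_i-\tx_0\|+\tfrac12\|w_i\|\big)\|w_i\|\le16\kappa\lambda\theta a^i .
\end{equation}

For the estimation error, apply Lemma \ref{lem:error} to the frozen sequences $y_i:=x_{i\wedge(\tau-1)}$ and $y_i':=x'_{i\wedge(\tau-1)}$. They are adapted, because $i\wedge(\tau-1)$ is $\F_i$-measurable. Before time $\tau$ they have the same errors $e_i$ as $x$ and $x'$. By \eqref{eq:before} and $\len_{\tau-1}(x)\le R$, they satisfy $\rho B_i\le2\rho R\theta a^i\le2\kappa\lambda\theta a^i$ for all $i\ge1$. Their increments vanish for $i\ge\tau$, while for $1\le i<\tau$,
\[
a^{-i}\|w_i-w_{i-1}\|=\Big\|u_i-u_{i-1}+\frac{\eta\lambda}au_{i-1}\Big\|\le\|u_i-u_{i-1}\|+2\eta\lambda\theta .
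\]
Using $\eta\Lambda=\kappa$, the lemma gives
\begin{equation}\label{eq:est}
\begin{split}
\E\sum_{i=0}^{\tau-1}a^{-2i}\|e_i(x')-e_i(x)\|^2
&\le4\Lambda^2\big(2U+8M\eta^2\lambda^2\theta^2\big)+80M\kappa^2\lambda^2\theta^2\\
&=8\Lambda^2U+112M\kappa^2\lambda^2\theta^2 .
\end{split}
\end{equation}
Substituting \eqref{eq:lin} and \eqref{eq:est} into \eqref{eq:U}, we obtain
\[
U\le8\eta^2\big(8\Lambda^2U+(112+256)M\kappa^2\lambda^2\theta^2\big)\le\tfrac12U+2944M\kappa^2\eta^2\lambda^2\theta^2 .
\]
Since $U$ is finite and $M\eta\lambda\kappa\le\iota\kappa=1/400$, it follows that $MU\le5888\,\theta^2/400^2\le\theta^2/16$.

\paragraph{Separating the runs.}
By the Cauchy--Schwarz inequality, $\E\|u_\tau-u_0\|^2\le MU\le\theta^2/16$. By Markov's inequality, $\|u_\tau-u_0\|\le\theta/2$ with probability at least $3/4$. On this event, either $\len_\tau(x)>R$, or $\tau=M$ and
\[
\len_M(x)+\len_M(x')\ge\|w_M\|\ge a^M\theta/2-\theta=3R-\theta>2R .
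\]
In both cases one of $\len_M(x)$ and $\len_M(x')$ exceeds $R$. Together with \eqref{eq:tv}, this gives $\frac34\le2\,\Prob(\len_M(x)>R)+\frac14$, as required. \qed

\subsection{Finding Second-Order Stationary Points}
\subsection*{Proof of Theorem \ref{thm:main}}
Let $\pi_m:=\Prob(\lambda_{\min}(\nabla^2f(\tx_m))<-\gamma)$. By Proposition \ref{prop:escape} and the Cauchy--Schwarz inequality,
\[
\frac{R^2}4\pi_m\le\E\Big(\sum_{i=m+1}^{m+J}\|x_i-x_{i-1}\|\Big)^2\le J\sum_{i=m+1}^{m+J}\E\|x_i-x_{i-1}\|^2 .
\]
Sum over $0\le m<N$. Only indices $i\le N+J$ occur, each at most $N\wedge J$ times, and $(N\wedge J)(N+J)\le2NJ$. So Proposition \ref{prop:short} with $M=N+J$ gives
\[
\frac1N\sum_{m=0}^{N-1}\pi_m\le\frac{4J(N\wedge J)}{NR^2}\cdot10(N+J)\eta^2r^2\le80\Big(\frac{J\eta r}R\Big)^2\le\frac{80}{400^2}=\frac1{2000}.
\]
By Corollary \ref{cor:grad} and Markov's inequality, $\Prob(\|\nabla f(\tx_{\widehat m})\|>\varepsilon)\le45r^2/\varepsilon^2=45\kappa^4$. Hence $\tx_{\widehat m}$ fails to be $\varepsilon$-second-order optimal with probability at most $1/2000+45\kappa^4<0.01$. \qed

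\end{document}
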